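# A First-Order Convergence Proof for the Single-Step Gradient Method of $f$-GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-step gradient method seeks a saddle point by descending in one block of variables while ascending in the other. Nowozin, Cseke and Tomioka proved that it converges geometrically near a strongly convex-concave saddle point, by a computation with the block Hessian. We replace this computation by one observation: a step taken in the wrong direction increases the gradient norm. The resulting proof uses no matrices and no mixed derivatives. The inequality behind it also keeps the iterates near the saddle point, which the original proof takes for granted.

## 1 Introduction

A saddle-point problem asks for parameters that minimize an objective $F(\theta,\omega)$ in $\theta$ and maximize it in $\omega$. When an iterative method is started near a solution, there are two things to establish:

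- *Decay.* The gradient of $F$ tends to zero at a definite rate.
- *Confinement.* The iterates stay in the region where the assumptions on $F$ hold.

The $f$-GAN framework of Nowozin et al. [1] trains generative models by solving such a problem. Its one theorem states that simultaneous gradient steps reduce $J=\frac12\|\nabla F\|^2$ geometrically. The proof in [1] writes $\nabla J=\nabla^2F\,\nabla F$, splits the Hessian into four blocks, and cancels two of them by the symmetry of mixed derivatives. It is the simplest earlier proof of this statement that we know.

This note makes two contributions:

- We prove the decay, with the same step size and on the same neighborhood, by adding tangent inequalities and expanding a square. We never compute $\nabla J$.
- We obtain confinement from the same inequalities, with no further assumption.

The original proof is already short, so the gain is modest. We keep its function $J$ and its final substitution, and we remove its second-order calculus. The tools we use instead are classical and are credited in Section 4.

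## 2 Method

We recall the assumptions of [1] and put them in first-order form. We then describe the idea of the proof.

### 2.1 The Assumptions

Write $\pi=(\theta,\omega)$, use Euclidean norms, and define

$$
v(\pi)=\big(\nabla_\theta F(\pi),\,-\nabla_\omega F(\pi)\big),\qquad
J(\pi)=\tfrac12\|\nabla F(\pi)\|^2=\tfrac12\|v(\pi)\|^2. \tag{1}
$$

Let $F$ and $J$ be differentiable on an open neighborhood $U$ of a point $\pi^*$. The saddle conditions are, for some $\delta>0$,

$$
v(\pi^*)=0,\qquad \nabla_\theta^2F\succeq\delta I\ \text{ and }\ \nabla_\omega^2F\preceq-\delta I\ \text{ on }U. \tag{2}
$$

The smoothness condition, with a constant $L>0$, appears in [1] in two forms. The main text assumes

$$
\|\nabla J(\pi')-\nabla J(\pi)\|\le L\|\pi'-\pi\|, \tag{3}
$$

and the supplement assumes

$$
J(\pi')\le J(\pi)+\langle\nabla J(\pi),\pi'-\pi\rangle+\tfrac L2\|\pi'-\pi\|^2, \tag{4}
$$

in each case for all $\pi,\pi'\in U$. We treat both.

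### 2.2 First-Order Form of the Assumptions

For the endpoints of any segment in $U$, condition (3) implies (4). Likewise, along segments in $U$, condition (2) implies the tangent inequalities that define strong convexity and concavity:

$$
\begin{aligned}
F(\theta',\omega)-F(\theta,\omega)&\ge\langle\nabla_\theta F(\pi),\theta'-\theta\rangle+\tfrac\delta2\|\theta'-\theta\|^2,\\
F(\theta,\omega)-F(\theta,\omega')&\ge\langle-\nabla_\omega F(\pi),\omega'-\omega\rangle+\tfrac\delta2\|\omega'-\omega\|^2.
\end{aligned} \tag{5}
$$

All three implications are the same one-variable fact. If $\psi'(s)-\psi'(0)\le cs$ on $[0,1]$, then $\psi(s)-s\psi'(0)-cs^2/2$ is nonincreasing, so $\psi(1)\le\psi(0)+\psi'(0)+c/2$. Apply this along the segment to $J$, $-F(\cdot,\omega)$ and $F(\theta,\cdot)$, with $c=L\|\pi'-\pi\|^2$, $-\delta\|\theta'-\theta\|^2$ and $-\delta\|\omega'-\omega\|^2$ respectively.

### 2.3 The Reversed Step

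The method moves in the direction $-v$, and its decay rate comes from the inequality

$$
\langle\nabla J(\pi),v(\pi)\rangle\ge2\delta J(\pi). \tag{6}
$$

To see why no Hessian is needed for (6), expand the square in (1):

$$
J(\pi')-J(\pi)=\langle v(\pi')-v(\pi),v(\pi)\rangle+\tfrac12\|v(\pi')-v(\pi)\|^2. \tag{7}
$$

To show from (7) that $J$ falls along $-v$, one would have to control the last term. To show that $J$ rises along $+v$, one can discard it, and (5) bounds what remains. Since $J$ is differentiable, the two directions give the same information about (6).

### 2.4 Example: A Quadratic Saddle

**Setup.** As in [5], take $F=\frac\delta2(\theta^2-\omega^2)+b\,\theta\omega$ on $\mathbb R^2$. Then $v=(\delta\theta+b\omega,\ \delta\omega-b\theta)$. With $L=\delta^2+b^2$ we have $J=\frac L2\|\pi\|^2$ and $\langle v,\pi\rangle=\delta\|\pi\|^2$.

**Results.** Inequalities (4) and (6) are equalities. A step $\pi\mapsto\pi-\eta v$ multiplies $J$ by exactly $1-2\delta\eta+L\eta^2$. The least value of this factor is $1-\delta^2/L$, attained at $\eta=\delta/L$. The factor $\rho$ in Theorem 1 below is therefore optimal.

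## 3 The Algorithm and Its Convergence

### 3.1 Single-Step Gradient Method

With exact gradients, as in the analysis of [1], the method is

$$
\pi^{t+1}=\pi^t-\eta\,v(\pi^t).
$$

**Analysis.** We say that the run *stays in* $U$ up to time $t$ if $\pi^0,\dots,\pi^t\in U$. When only (3) is assumed, we also require the segments between consecutive iterates to lie in $U$, which is automatic for convex $U$. Section B of the supplement contains the proof of the following result.

**Theorem 1.** *Assume (2) and one of (3) and (4). Let $\eta=\delta/L$ and $\rho=1-\delta^2/L$.*

*(a) As long as the run stays in $U$,*

$$
J(\pi^t)\le\rho^tJ(\pi^0)\le\Big(1-\frac{\delta^2}{2L}\Big)^tJ(\pi^0).
$$

*(b) Let $B\subseteq U$ be any open ball centered at $\pi^*$, possibly the whole space. A run started in $B$ stays in $B$, so the bound in (a) holds for all $t$. Moreover $\|\pi^t-\pi^*\|^2\le\rho^t\|\pi^0-\pi^*\|^2$.*

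### 3.2 Considerations on the Statement

Part (a) contains Theorem 1 of [1]. The proviso that the run stays in $U$ is implicit there, and Section C shows that the statement is false without it. Part (b) verifies the proviso on every ball around $\pi^*$ on which the assumptions hold.

We claim no novelty for the sharper factor $\rho$. The argument of [1] also gives it, once the factor $\frac12$ in $J$ is carried through its last step.

Our proof uses the Hessian bounds only through (5), so it also covers objectives that are not twice differentiable. For instance, $F=\frac12\theta^2+\frac12\max(\theta,0)^2-\frac12\omega^2$ satisfies (3) and (5) with $\delta=1$ and $L=4$, but has no Hessian at its saddle point.

## 4 Related Work

*Monotone operators* supply our tools. Rockafellar [2] showed that a convex-concave function defines a monotone operator, and Step 1 of our proof is his argument with the quadratic terms retained. The point $\pi$ is a proximal step [3] from $\pi+sv(\pi)$. Step 2 is thus the familiar decrease of the residual under a proximal step, read in reverse.

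*Distance estimates* for the step $\pi-\eta v$ are standard when $v$ is strongly monotone and Lipschitz [4], and part (b) follows that calculation. Liang and Stokes [5] give a local version for adversarial training, and Zamani et al. [6] give refined global rates. These results assume bounds on the variation of $v$, whereas $L$ in Theorem 1 bounds the variation of $\nabla J$.

*Spectral arguments*, such as that of Mescheder et al. [7], linearize the iteration at $\pi^*$. They give an asymptotic rate on an unspecified neighborhood, rather than a bound on $J$ at every step.

*Hamiltonian and consensus methods* use $\nabla J$ in the update. Abernethy et al. [8] and Azizian et al. [9] analyze them through the smoothness of $J$. After [1], the closest result to Theorem 1 is [9, Theorem 8]. It combines this smoothness with strong monotonicity of a continuously differentiable field, for consensus optimization.

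## 5 Discussion

There is little left to remove. Given (6), the decay is one substitution into (4). Conversely, the theorem of [1] applies with every larger value of $L$, so it gives $J(\pi-\eta v)\le(1-\delta\eta/2)J(\pi)$ for all small $\eta>0$. Letting $\eta\to0$ recovers (6) up to a factor of four. Every proof therefore establishes an inequality of this kind.

Our route to it is more elementary than that of [1], and it gives confinement from the same inequality. If the routine conversions of Section 2.2 are counted, the two proofs of decay are of comparable length.

---

# Supplementary Materials

## A Introduction

Section B proves Theorem 1 from $v(\pi^*)=0$, the quadratic bound (4) and the tangent inequalities (5). It relies on none of the cited results. Section C shows why the run must stay in $U$.

## B Proof of Theorem 1

*Step 1: monotonicity.* Let $\pi'$ lie in a ball that is centered at $\pi$ and contained in $U$. The rectangle $[\theta,\theta']\times[\omega,\omega']$ lies in that ball, so (5) holds along its sides. Adding the two lines of (5) gives

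$$
F(\theta',\omega)-F(\theta,\omega')\ge\langle v(\pi),\pi'-\pi\rangle+\tfrac\delta2\|\pi'-\pi\|^2.
$$

Exchanging $\pi$ and $\pi'$ negates the left side, so the sum of the two versions is

$$
\langle v(\pi')-v(\pi),\pi'-\pi\rangle\ge\delta\|\pi'-\pi\|^2. \tag{8}
$$

*Step 2: decay.* Fix $\pi\in U$ and write $v=v(\pi)$. For small $s>0$, (7) and (8) give

$$
J(\pi+sv)-J(\pi)\ge\langle v(\pi+sv)-v,\,v\rangle\ge\delta s\|v\|^2=2\delta sJ(\pi).
$$

Dividing by $s$ and letting $s\to0$ proves (6). For a step that stays in $U$, (4) now gives

$$
J(\pi-\eta v)\le(1-2\delta\eta+L\eta^2)J(\pi)=\rho J(\pi). \tag{9}
$$

*Step 3: confinement.* Let $\pi\in B$. By (8), $\langle v,\pi-\pi^*\rangle\ge\delta\|\pi-\pi^*\|^2$. The function $J\ge0$ vanishes at $\pi^*$, so $\nabla J(\pi^*)=0$, and (4) gives $\|v\|^2\le L\|\pi-\pi^*\|^2$. Expanding the square,

$$
\|\pi-\eta v-\pi^*\|^2\le(1-2\delta\eta+L\eta^2)\|\pi-\pi^*\|^2=\rho\|\pi-\pi^*\|^2. \tag{10}
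$$

Such a ball $B$ always exists, and taking $\pi\ne\pi^*$ in (10) shows that $\rho\ge0$. Since $\rho<1$ and $B$ is convex, the whole step stays in $B$. Iterating (9) proves (a), and iterating (10) proves (b). $\qquad\blacksquare$

## C Why the Run Must Stay in the Neighborhood

**Starting in $U$ is not enough, even for convex $U$.** Take the example of Section 2.4 with $\delta=b=1$, so that $L=2$ and $\eta=\frac12$. Let $U=\{|\omega|<\frac14\}$. From $\pi^0=(1,0)$ the method moves to $\pi^1=(\frac12,\frac12)\notin U$. Adding $K\max(\omega-\frac14,0)^4$ to $F$ changes nothing on $U$, but $J(\pi^1)\to\infty$ as $K\to\infty$.

**Under (3) alone, the segments matter.** Let $F=\varphi(\theta)-\frac12\omega^2$ with $\varphi$ smooth. Choose $\varphi'(\theta)=2\theta$ near $0$ and near $2$, and $\varphi'(\theta)=\sqrt{4\theta^2+11}$ near $1$. Let $U$ consist of three thin strips around $\theta=0,1,2$.

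Since $\varphi''(1)=4/\sqrt{15}>1$, condition (2) holds with $\delta=1$. Since $\nabla J=(4\theta,\omega)$ throughout $U$, condition (3) holds with $L=4$. The method moves from $\pi^0=(2,0)$ to $\pi^1=(1,0)$, both in $U$. Yet $J(\pi^1)=\frac{15}2$ exceeds $(1-\frac{\delta^2}{2L})J(\pi^0)=7$.
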